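\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\Vc}{\mathring V}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\err}{\operatorname{err}}
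\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}
\title{The cost of ignoring the tree in convex measurement error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tree-aggregated regression gives a common coefficient to the taxa in a subtree.
When the compositions contain measurement error, the corrected least squares
loss can be nonconvex, and a recent method restores convexity by a step that
does not depend on the tree. We ask whether any convex loss built without the
tree can remove the bias in high dimensions. We study a Gaussian log-contrast
model with known exchangeable error covariance and with latent covariance
eigenvalues in a fixed nondegenerate interval. The loss may depend on the data
arbitrarily and is minimized over the true groups. We prove that uniform
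consistency for every fixed number of groups is possible if and only if
$n\geq p^{1-o(1)}$, where $n$ is the sample size and $p$ is the number of taxa.
The lower bound holds at every fixed positive error level and needs no
smoothness of the loss. It extends to weighted tree penalties, for all tuning
parameters in the penalty norm and for tuning that does not use the tree in the
Euclidean norm. In contrast, a convex correction that uses the tree is
consistent for a fixed number of groups as soon as $n/\log p\to\infty$.
\end{abstract}

\section{Introduction}

Log-contrast models relate an outcome to the relative abundances of $p$
components \citep{aitchison1984,lin2014}. When the components are the leaves
of a taxonomic tree, it is often reasonable to give one coefficient to a whole
subtree \citep{yan2021,bien2021}. The coefficient vector is then dense, but it
has few free parameters. In the absence of measurement error, the two parts of
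the fitting criterion have separate jobs. The least squares loss summarizes the
data without reference to the tree, and a penalty or constraint supplies the
tree.

Measurement error biases least squares. Subtracting the error covariance from
the Gram matrix removes the bias but makes the loss nonconvex in high
dimensions \citep{loh2012}. For sparse coefficients, convexity can be recovered
through conic programming \citep{belloni2017} or through a max-norm projection
onto the positive semidefinite cone \citep{datta2017,tan2024}.
\citet{li2026} combine the projection with a tree penalty in their TARCO
estimator. Although they formulate it in tree coordinates, they show that it
reduces to a leaf-level problem in which the tree plays no part. TARCO thus
keeps the separation between loss and tree. For effects spread over large
subtrees, however, its guarantee requires $n$ to be at least of order
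$p^2\log p$ (Remark~\ref{rem:source}). We ask whether a better analysis, or a
better convex loss, could keep this separation when $p$ is much larger than $n$.

We show that it cannot. In a well-conditioned Gaussian model with known error
covariance, suppose that $n\leq p^{1-\delta}$ for a fixed $\delta>0$. For every
convex loss built without the tree, there is an instance with a bounded number
of groups on which its minimizer over the true groups has nonvanishing error
with nonvanishing probability. The exponent is sharp, since a suitable loss is
consistent when $n\geq p^{1-o(1)}$. The obstruction requires measurement error,
convexity, and ignorance of the tree together. If any one of them is removed,
$n/\log p\to\infty$ is enough for a fixed number of groups. In particular,
it is enough to replace the leaf counts in the TARCO projection by their square
roots, in centered log-ratio coordinates and with the matching penalty.

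Barriers to convex estimation are known for potential losses under label noise
\citep{long2010}, for convex penalties added to least squares
\citep{celentano2022}, and for convex functions of the residuals under
heteroskedastic noise \citep{compton2026}. Those results fix the way in which
the data enter the criterion. Ours allows an arbitrary map from the data to
convex functions, and we know of no earlier bound of this kind for measurement
error. The scale $p^{1-o(1)}$ was found by \citet{kong2018} for estimating
unexplained variance under an unknown covariance. Our matching upper bound
adapts their polynomial approximation idea, and moment matching is also one
ingredient of our lower bound. Their barrier applies to all estimators, whereas
our problem is statistically easy and the barrier comes from convexity.
Sections~\ref{sec:method} and~\ref{sec:theory} give the setting and results.
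Section~\ref{sec:discussion} discusses their scope, and the Supplement contains
all proofs.

\section{Method}\label{sec:method}

\subsection{Model setup and tree parameterization}

Let $\cB=\{b\in\R^p:\one_p^\top b=0\}$, and let $P=I_p-\one_p\one_p^\top/p$ be
the projection onto $\cB$. For a latent composition $X_i$, write
$Z_i=P\log X_i$. These centered log ratios and the additive log ratios determine
each other and give the same linear predictor on $\cB$. The model is
\[
y_i=Z_i^\top\beta^*+e_i,\qquad \beta^*\in\cB,\qquad i=1,\ldots,n.
\]

Let $\cT$ be a rooted tree with leaves $1,\ldots,p$ in which each internal node
has at least two children. Node $k$ has leaf set $L_k$ and size $w_k=|L_k|$.
Following \citet{li2026}, the groups $\cG^*$ are the maximal sets $L_k$ on which
$\beta^*$ is constant, and the tree penalty is the norm
\[
\Omega_\alpha(b)=\min\Big\{\sum_kw_k^\alpha|\gamma_k|:\ b=\sum_k\gamma_k\one_{L_k}\Big\},
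\qquad\alpha\in\R,
\]
where the sums run over non-root nodes. For $\alpha\geq1$ it equals $\|b\|_1$.
Let $\cB(\cG^*)$ be the subspace of vectors in $\cB$ that are constant on each
group.

\subsection{Measurement error model}

We observe $y_i$ and $\widetilde Z_i=Z_i+U_i$. The observations are independent
and identically distributed, and $Z_i$, $U_i$, and $e_i$ are independent centered
Gaussian variables with
\begin{equation}\label{eq:class}
q_0P\preceq Q:=\Cov(Z_i)\preceq q_1P,\qquad
\Cov(U_i)=\tau^2P,\qquad \Var(y_i)=1.
\end{equation}
The constants $0<q_0<q_1$ and $\tau>0$ are fixed and known. This error
covariance arises from independent lognormal multiplicative errors with a
common variance. Let $\cP_p(K)$ be the set of instances $(\cT,Q,\beta^*)$ that
satisfy \eqref{eq:class} and $|\cG^*|\leq K$. On this class,
$\|\beta^*\|_2^2\leq1/q_0$, and squared Euclidean error is equivalent to latent
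prediction error. All constants below may depend on $q_0,q_1$, and $\tau$.

\subsection{Tree-blind losses}

\begin{definition}[Tree-blind loss]
A \emph{tree-blind loss} is a function $F:\cB\to\R$ chosen measurably from the
data $(\widetilde Z,y)$ by a rule that does not use the instance
$(\cT,Q,\beta^*)$. The rule may use $n,p,K,q_0,q_1,\tau$, and independent
randomization. Its \emph{oracle fit} is the set
$\widehat{\mathcal S}(F)=\argmin_{b\in\cB(\cG^*)}F(b)$.
\end{definition}

For a set $\mathcal S$ of minimizers, let
$\err(\mathcal S)=\sup_{b\in\mathcal S}\|b-\beta^*\|_2$, with
$\err(\varnothing)=\infty$. A guarantee must cover every minimizer, because
otherwise the zero loss would qualify.

Write $\widehat Q=n^{-1}\widetilde Z^\top\widetilde Z-\tau^2P$ and
$\widehat q=n^{-1}\widetilde Z^\top y$. The corrected loss
$b^\top\widehat Qb/2-\widehat q^\top b$ is tree-blind. Its oracle fit is a
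classical moment estimator in fewer than $K$ dimensions, so its error is
$O_P(n^{-1/2})$ for fixed $K$, whatever the value of $p$. This loss would be
convex if $\tau$ were zero, but it is not convex when $\tau>0$ and $n<p-1$.

The losses of \citet{datta2017}, \citet{tan2024}, and \citet{li2026} are convex
and tree-blind, provided that the reference component and ties in the
projection are settled without the tree. So are losses obtained by truncating
eigenvalues, and squared distances to any preliminary estimator that does not
use the tree. The corresponding penalized fit is
\begin{equation}\label{eq:penalized}
\widehat{\mathcal S}_{\alpha,\lambda}(F)
=\argmin_{b\in\cB}\{F(b)+\lambda\Omega_\alpha(b)\}.
\end{equation}

\subsection{Two convex corrections}

The first correction is tree-blind. Take $k\leq n$ disjoint batches of size
$n_0=\lfloor n/k\rfloor$, and compute $\widehat Q_s$ and $\widehat q_s$ from
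batch $s$. Set
\begin{equation}\label{eq:iteration}
b_0=0,\qquad
b_s=b_{s-1}-q_1^{-1}(\widehat Q_sb_{s-1}-\widehat q_s),\qquad
F^{(k)}(b)=\|b-b_k\|_2^2.
\end{equation}

The second correction uses the tree. For a symmetric matrix $M$, let
$\|M\|_\cT$ be the maximum of $|\one_{L_k}^\top M\one_{L_l}|/\sqrt{w_kw_l}$ over
non-root nodes $k$ and $l$. Set
\begin{equation}\label{eq:aware}
\widetilde Q_\cT\in\argmin_{M\succeq0}\|\widehat Q-M\|_\cT,\qquad
F_\cT(b)=\tfrac12b^\top\widetilde Q_\cT b-\widehat q^\top b.
\end{equation}
TARCO divides by $w_kw_l$ instead. With that choice the maximum is attained at
a pair of leaves, which is why the tree drops out.

\section{Theoretical properties}\label{sec:theory}

\subsection{A lower bound for all tree-blind convex losses}

\begin{theorem}[Oracle fits]\label{th:main}
For every $\delta\in(0,1)$ there are constants $K$, $p_0$, and $c>0$ with the
following property. If $p\geq p_0$ and $n\leq p^{1-\delta}$, then every convex
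tree-blind loss $F$ satisfies
\[
\sup_{\cP_p(K)}\PP\big\{\err(\widehat{\mathcal S}(F))>c\big\}\geq c.
\]
The bound holds already for trees of depth two whose $K$ groups each contain
between $p/(2K)$ and $2p/K$ leaves.
\end{theorem}

There is no assumption on the smoothness, growth, symmetry, or computational
cost of $F$. The fixed error level $\tau$ may be arbitrarily small, and
$q_1/q_0$ may be arbitrarily close to one.

We outline the mechanism before turning to its consequences. Assign the leaves
to groups at random and condition on the data. The loss is then a fixed convex
function, while $\beta^*$ is a random vector. We construct a second
group-constant vector $\beta'$, a fixed distance from $\beta^*$, with almost the
same conditional mean. For a small $\epsilon>0$ and in suitable units, the
conditional variance of $\beta'$ is smaller by about $\epsilon$ in directions
orthogonal to the observed covariates. Within their span, it is smaller by
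about $\epsilon\tau^2/(q_0+\tau^2)$. Measurement error therefore makes $\beta'$
less dispersed in every direction, and a convex function cannot reliably prefer
the more dispersed vector. Sections~\ref{sec:design}--\ref{sec:lower} prove this
for discrete group labels and arbitrary convex functions.

The tree penalty also prefers $\beta'$, so it cannot repair the bias.

\begin{theorem}[Penalized fits]\label{th:penalized}
For every $\delta\in(0,1)$ and $\alpha\in\R$ there are constants $K$, $p_0$, and
$c>0$ such that the following hold whenever $p\geq p_0$, $n\leq p^{1-\delta}$,
and $F$ is a convex tree-blind loss.
\begin{enumerate}
\item[(i)] For some instance in $\cP_p(K)$, with probability at least $c$,
\[
\Omega_\alpha(\widehat\beta-\beta^*)>c\,\Omega_\alpha(\beta^*)>0
\quad\text{for all }\lambda>0\text{ and all }
\widehat\beta\in\widehat{\mathcal S}_{\alpha,\lambda}(F).
\]
\item[(ii)] If $\lambda>0$ is deterministic or is chosen from the data without
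the tree, then for some instance in $\cP_p(K)$ we have
$\err(\widehat{\mathcal S}_{\alpha,\lambda}(F))>c$ with probability at least $c$.
\end{enumerate}
\end{theorem}

Both parts apply to TARCO. Part (i) holds simultaneously in $\lambda$, so it
covers cross-validation and tuning that uses $\beta^*$.

\begin{remark}[Relation to the TARCO guarantee]\label{rem:source}
There is no conflict with the bounds of \citet{li2026}. Their error set contains
$-\beta^*$, and $\|b\|_1\leq L_{\max}\Omega_\alpha(b)$ with
$L_{\max}=\max_kw_k^{1-\alpha}$. Their squared compatibility constant is
therefore at most $L_{\max}^2/\|\beta^*\|_1^2$ under \eqref{eq:class}. Their
curvature condition then requires $n\gtrsim\|\beta^*\|_1^4\log p$, which is of
order $p^2\log p$ on our instances.
\end{remark}

\subsection{Sharpness of the exponent}

\begin{proposition}[A tree-blind upper bound]\label{prop:upper}
Uniformly over $\cP_p(K)$, the loss in \eqref{eq:iteration} satisfies
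\[
\E\,\err^2(\widehat{\mathcal S}(F^{(k)}))
\leq\frac1{q_0}\Big(1-\frac{q_0}{q_1}\Big)^{2k}
+\frac{CKk}{n_0}\Big(1+\frac{Cp}{n_0}\Big)^k.
\]
\end{proposition}

Call a sequence of losses \emph{consistent on $\cP_p(K)$} if the error of its
oracle fit tends to zero in probability, uniformly over that class.

\begin{corollary}[Exact condition for consistency]\label{cor:iff}
Let $p=p_n\to\infty$. A convex tree-blind loss that is consistent on $\cP_p(K)$
exists for every fixed $K$ if and only if
\[
\liminf_{n\to\infty}\frac{\log n}{\log p}\geq1.
\]
\end{corollary}

\subsection{Convex correction with the tree}

The next result uses the tree and the bound $K$, but not the true groups. It
needs no compatibility condition and no restriction on the shape of the tree.

\begin{theorem}[Square-root weights]\label{th:aware}
There are constants $C_1,C_2$ such that the following holds on $\cP_p(K)$. If
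$n\geq\log p$ and $\lambda=C_1\sqrt{K\log p/n}$, then, with probability at least
$1-1/p$, every choice of the projection in \eqref{eq:aware} satisfies
\[
\err^2(\widehat{\mathcal S}_{1/2,\lambda}(F_\cT))\leq C_2K\sqrt{\frac{\log p}{n}}.
\]
\end{theorem}

Theorems~\ref{th:penalized}(ii) and~\ref{th:aware} can be applied with the same
class, penalty, and error criterion. Allowing the convex loss to use the tree
reduces the required sample size from $p^{1-o(1)}$ to any order larger than
$\log p$.

\section{Discussion}\label{sec:discussion}

With error-free covariates, one convex loss serves every tree. With measurement
error and $n\leq p^{1-\delta}$, no convex loss does. Projection methods can
succeed for sparse coefficients because the max norm is adapted to the
coordinate basis. For effects shared across large subtrees, the correction
needs corresponding information about the tree.

Our lower bounds are asymptotic and worst-case. The construction gives a large
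$K$ and a small $c$, so it does not measure the bias in a particular data set
or contradict the gains over uncorrected fitting reported by \citet{li2026}.
The bounds concern coefficient accuracy and do not exclude group recovery from
biased coefficients. We have also not proved a Euclidean lower bound for tuning
that uses the tree. For such tuning, our bound is in the penalty norm.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

In Sections~\ref{sec:design}--\ref{sec:lower}, fix $\delta\in(0,1)$ and rescale
the covariates so that $q_0+\tau^2=1$. Put
\[
r=q_0\in(0,1),\qquad m=\lceil6/\delta\rceil,\qquad d=2m+2,\qquad
t=n/p,\qquad\varrho=p^{-\delta/3}.
\]
Then $t\leq\varrho^3$ and $\varrho^m\leq p^{-2}$. Constants may depend on
$\delta$. Limits are taken as $p\to\infty$, uniformly in
$1\leq n\leq p^{1-\delta}$. An unmarked norm is the Euclidean or operator norm.

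\section{Convex order and the group loadings}\label{sec:design}

Write $A_1\cx A_2$ if $\E\psi(A_1)\leq\E\psi(A_2)$ for every convex $\psi$. This
order is preserved by adding an independent vector and by forming vectors with
independent coordinates. Centered Gaussian vectors are ordered as their
covariances are. We also use the following facts about real variables, where
$\xi\sim\cN(0,1)$.
\begin{enumerate}
\item[(F1)] If $A_i\cx c_i\xi$ with $c_i>0$, then $A_1+A_2\cx(c_1+c_2)\xi$,
whatever the dependence. This follows by writing $A_1+A_2$ as a convex
combination of the variables $(c_1+c_2)A_i/c_i$.
\item[(F2)] A bounded centered $A$ satisfies $A\cx2\|A\|_\infty\xi$. A
nondegenerate centered $A$ dominates a positive multiple of a random sign. Both
follow from Jensen's inequality and the fact that the largest centered law on
an interval is supported on its endpoints.
\item[(F3)] If the law of $A_2$ is at least $s\in(0,1)$ times the law of $A_1$,
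then $s(A_1-\E A_1)\cx A_2-\E A_2$. Indeed, realize $A_2$ as $A_1$ with
probability $s$ and as an independent variable otherwise, and condition on $A_1$.
\item[(F4)] For centered variables, $A_1\cx A_2$ if and only if
$\E(A_1-s)_+\leq\E(A_2-s)_+$ for all $s$. For each $s$, negative parts give an
equivalent inequality.
\end{enumerate}

Let $\Theta$ be a $d\times d$ diagonal matrix with distinct entries in
$(0,(q_1-q_0)/2)$. Choose $g\in\R^d$ with no zero entry and so small that
\[
v=(rI+\Theta)g\quad\text{satisfies}\quad\Theta_0:=\Theta-vv^\top\succ0.
\]
Let $u$ be the component of $g$ orthogonal to $v,\Theta v,\ldots,\Theta^{2m}v$.
Then $u\neq0$. Otherwise, some polynomial $\pi$ of degree at most $2m$ would make
$(r+\theta)\pi(\theta)-1$ vanish at $2m+2$ points, hence identically, which
fails at $\theta=-r$. Since $u^\top v=0$,
\begin{equation}\label{eq:u}
u^\top g=\|u\|^2,\qquad u^\top\Theta_0g=u^\top(v-rg)=-r\|u\|^2.
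\end{equation}

\begin{lemma}\label{lem:design}
There are constants $\epsilon,\kappa>0$ and $\vartheta>1$, a bounded function
$f$, and a finite list $a_1,\ldots,a_K\in\R^d$ with the following properties.
Let $g'=g-\epsilon u$, let $a$ be uniform on the list, and let $\xi\sim\cN(0,1)$
be independent of $a$. Then:
\begin{enumerate}
\item[(i)] $a$ has the moments of $\cN(0,I_d)$ up to order $m$;
\item[(ii)] $\E[\{f(\xi)-\xi\}\xi^j]=0$ for $0\leq j\leq m$;
\item[(iii)] $\vartheta^2g'^\top\Theta_0g'<g^\top\Theta_0g+\kappa^2$;
\item[(iv)] $\vartheta^2a^\top g'+\kappa f(\xi)\cx\vartheta^{-1}a^\top g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a real variable a $j$-design if it is uniform on a finite list, with
repetitions allowed, and has the first $j$ moments of $\xi$. Such variables
exist. The $j$-point Gauss--Hermite rule matches these moments. The Jacobian of
the first $j$ moments with respect to its nodes is a rescaled Vandermonde
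matrix. By the implicit function theorem, the weights can be made rational
while the moments are preserved.

Fix an $m$-design $z$ and let $C_z=2\|z\|_\infty$. Write $g'=\rho g+\sigma g_2$,
where $g_2$ is a unit vector orthogonal to $g$. Then
$\rho=1-\epsilon\|u\|^2/\|g\|^2$ and $|\sigma|\leq\epsilon\|u\|$. Put
$\kappa^2=(1+r)\epsilon\|u\|^2$. By \eqref{eq:u},
\begin{align*}
g'^\top\Theta_0g'-g^\top\Theta_0g-\kappa^2
&=-(1-r)\epsilon\|u\|^2+O(\epsilon^2),\\
\rho^2\|g\|^2+C_z^2\sigma^2+\kappa^2-\|g\|^2
&=-(1-r)\epsilon\|u\|^2+O(\epsilon^2).
\end{align*}
Here $1-r=\tau^2>0$. This is the only step that needs positive measurement
error. Fix $\epsilon$ so that both quantities are negative and $\rho>0$. Then
fix $\vartheta>1$ so that (iii) holds and
\begin{equation}\label{eq:slack}
\vartheta^4(\rho^2\|g\|^2+C_z^2\sigma^2+\kappa^2)<\vartheta^{-2}\|g\|^2.
\end{equation}

Let $f_L(s)=\max\{-L,\min(s,L)\}$ and $f=f_L+\pi_L\one_{[-1,1]}$, where $\pi_L$
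is the polynomial of degree at most $m$ determined by (ii). The linear system
for $\pi_L$ has a fixed positive definite matrix, so $\pi_L\to0$ as
$L\to\infty$. Conditioning on $|\xi|$ gives $f_L(\xi)\cx\xi$. The second term of
$f(\xi)$ is centered by (ii). By (F1) and (F2), we can fix $L$ so that
$f(\xi)\cx\vartheta^2\xi$.

In an orthonormal basis starting with $g/\|g\|$ and $g_2$, give $a$ independent
coordinates. The first is an $m'$-design $\chi$ with $m'\geq m$, and the others
are copies of $z$. This gives (i). Statement (iv) becomes $\rho_1A+B\cx A$, where
\[
A=\vartheta^{-1}\|g\|\chi,\qquad
B=\vartheta^2\sigma z+\kappa f(\xi),\qquad
\rho_1=\vartheta^3\rho\in(0,1).
\]
The variable $B$ is bounded and independent of $A$, and its law does not depend
on $m'$.

We check (F4). Let $s_0=\|B\|_\infty/(1-\rho_1)$. For $s\geq s_0$, we have
$(\rho_1A+B-s)_+\leq\rho_1(A-s)_+$ pointwise. Negative parts handle
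$s\leq-s_0$ in the same way. If $\chi$ is replaced by a standard Gaussian
variable, the inequality in (F4) is strict for every $s$. This follows from
$B\cx\cN(0,\vartheta^4(C_z^2\sigma^2+\kappa^2))$ and \eqref{eq:slack}. As
$m'\to\infty$, $\chi$ converges to that Gaussian law and has second moment one.
Both sides of (F4) are $1$-Lipschitz in $s$, so they converge uniformly on
$[-s_0,s_0]$. A sufficiently large $m'$ gives (iv).
\end{proof}

Define $x,x'\in\R^K$ by $x_k=a_k^\top g$ and $x'_k=a_k^\top g'$. Applying (iv) to
the absolute value and using Jensen's inequality gives
\begin{equation}\label{eq:l1}
\|x'\|_1\leq\vartheta^{-3}\|x\|_1<\|x\|_1.
\end{equation}

\section{A random instance and its conditional law}\label{sec:posterior}

Draw labels $\ell_1,\ldots,\ell_p$ independently and uniformly from
$\{1,\ldots,K\}$. The root of the tree has $K$ children, and child $k$ has the
leaves $L_k=\{j:\ell_j=k\}$. Let $V_{jk}=\one\{\ell_j=k\}$, and let
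$\Lambda\in\R^{p\times d}$ have rows $a_{\ell_j}^\top$. Thus $Vx=\Lambda g$ and
$Vx'=\Lambda g'$.

Independently, draw centered Gaussian pairs $(\phi_i,y_i)$ with
$\Cov(\phi_i)=\Theta$, $\Cov(\phi_i,y_i)=v$, and $\Var(y_i)=1$. With independent
standard Gaussian vectors $\xi_i',\xi_i''$, set
\[
Z_i=P(p^{-1/2}\Lambda\phi_i+\sqrt r\,\xi_i'),\qquad U_i=\tau P\xi_i''.
\]
Given the labels, this is a Gaussian log-contrast model. With
$J=\Lambda^\top P\Lambda/p$, its parameters are
\[
Q=rP+p^{-1}P\Lambda\Theta\Lambda^\top P,\qquad
\beta^*=p^{-1/2}P\Lambda(rI+\Theta J)^{-1}v.
\]
Call the labels \emph{regular} if $\max_k|Kw_k/p-1|\leq p^{-1/4}$. This event has
probability tending to one. For regular labels, the column means of $\Lambda$
are $o(1)$ and $J=I+o(1)$, so
\begin{equation}\label{eq:beta}
\beta^*=p^{-1/2}V\{x+o(1)\}.
\end{equation}
For large $p$, the instance then belongs to $\cP_p(K)$ and has groups
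$L_1,\ldots,L_K$.

Let $\Phi\in\R^{n\times d}$ have rows $\phi_i^\top$. We have $\widetilde Z=WP$,
where $W-p^{-1/2}\Phi\Lambda^\top$ is a standard Gaussian matrix independent of
$(\Phi,y,\ell)$. After conditioning on any external randomization, a tree-blind
loss is therefore a function of $(W,y)$.

\begin{lemma}\label{lem:posterior}
There is a sequence $\varepsilon_p\to0$ such that, with probability tending to
one, the conditional law of the labels given $(W,y)$ is within total variation
distance $\varepsilon_p$ of a law $\QQ$ of the following form. Under $\QQ$, a
vector $\zeta$ is standard Gaussian, and given $\zeta$ the labels are
independent with probabilities $\pi_{jk}(\zeta)$. Moreover:
\begin{enumerate}
\item[(a)] $|K\pi_{jk}(\zeta)-1|\leq\varepsilon_p$ everywhere, and
$\zeta\mapsto(\pi_{jk}(\zeta))$ is $C$-Lipschitz in the Frobenius norm.
\item[(b)] There are $\mu\in\R^p$ and an orthogonal projection $\Pi$ with
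$\max_j\Pi_{jj}\leq p^{-\delta/2}$ such that, for each $\bar g\in\{g,g'\}$, some
linear function $G_{\bar g}$ of $\zeta$ satisfies
\begin{gather*}
\E_\QQ\|\E_\QQ(\Lambda\bar g\mid\zeta)-\mu-G_{\bar g}\|\leq\varepsilon_p,\\
(\bar g^\top\Theta_0\bar g-\varepsilon_p)\Pi\preceq\Cov(G_{\bar g})
\preceq(\bar g^\top\Theta_0\bar g+\varepsilon_p)\Pi.
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Gamma=\Phi^\top\Phi/p$, $h_j=p^{-1/2}\Phi^\top W_{\cdot j}$, and
$H=WW^\top/p$.

\emph{Step 1: Gaussian loadings.}
Given $(\Phi,y)$, the columns of $W$ are independent. Their densities relative
to $\cN(0,I_n)$ are $\Xi(h_j,\Gamma)$, where
\[
\Xi(h,\Gamma)=\E\exp(h^\top a-a^\top\Gamma a/2).
\]
Let $\PP^\circ$ be the model in which the rows of $\Lambda$ are standard Gaussian.
Its corresponding function is
$\Xi^\circ(h,\Gamma)=\det(I+\Gamma)^{-1/2}\exp\{h^\top(I+\Gamma)^{-1}h/2\}$.
For $\|h\|\leq\varrho$ and $0\preceq\Gamma\preceq\varrho^2I$,
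\begin{equation}\label{eq:taylor}
|\Xi-\Xi^\circ|+\|\nabla_h\Xi-\nabla_h\Xi^\circ\|\leq C\varrho^m\leq Cp^{-2}.
\end{equation}
To see this, expand $s\mapsto\exp(sh^\top a-s^2a^\top\Gamma a/2)$ about zero to
order $m-1$ and evaluate at $s=1$. The polynomial has degree at most $m-1$ in
$a$, and the remainder is at most $C\varrho^m(1+\|a\|)^{2m}e^{\|a\|}$.
Lemma~\ref{lem:design}(i) applies to the polynomial and to its product with $a$.

Given $\Phi$ and $\Lambda$, we have
$h_j\sim\cN(\Gamma\Lambda_{j\cdot}^\top,\Gamma)$. Under both models,
$\|\Gamma\|=O_P(t)$, and hence
\begin{equation}\label{eq:fields}
\max_j\|h_j\|=O_P(\sqrt{t\log p})=o_P(\varrho).
\end{equation}
By \eqref{eq:taylor}, the likelihood ratio is $1+O(1/p)$ on an event of
probability tending to one. The two laws of $(\Phi,W,y)$ are therefore at total
variation distance $o(1)$. The same holds, in probability, for the two
conditional laws of $\Phi$ given $(W,y)$.

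\emph{Step 2: The conditional law of $\Phi$.}
Given $y$, the rows of $\Phi$ are independent with laws $\cN(y_iv,\Theta_0)$.
Under $\PP^\circ$, with $R_\Gamma=(I+\Gamma)^{-1}$, the log likelihood is
\[
\mathcal L(\Phi)=-\tfrac p2\log\det(I+\Gamma)+\tfrac12\tr(\Phi^\top H\Phi R_\Gamma).
\]
Let $\Delta=p^{-1}\Phi^\top H\Phi-\Gamma(I+\Gamma)$. Differentiation gives
\[
\nabla\mathcal L
=-\Phi R_\Gamma+H\Phi R_\Gamma-p^{-1}\Phi R_\Gamma\Phi^\top H\Phi R_\Gamma
=-\Phi+H\Phi R_\Gamma-\Phi R_\Gamma\Delta R_\Gamma.
\]
Put $R=(I+t\Theta)^{-1}$ and
$\mathcal L_0(\Phi)=-\|\Phi\|_F^2/2+\tr(\Phi^\top H\Phi R)/2$.
Given $\Phi$, the $h_j$ are independent $\cN(0,\Gamma(I+\Gamma))$ vectors, and
$\Phi^\top H\Phi=\sum_jh_jh_j^\top$. The columns of $W$ have conditional
covariance $I_n+\Phi\Phi^\top/p$. Standard bounds for Gaussian sample covariance
matrices give, in every fixed $L^q(\PP^\circ)$ norm,
\[
\|\Phi\|_F=O(\sqrt n),\quad
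\|\Gamma-t\Theta\|=O(\sqrt n/p),\quad
\|\Delta\|=O(t/\sqrt p),\quad
\|H-I\|=O(\sqrt t).
\]
It follows that $\E^\circ\|\nabla\mathcal L-\nabla\mathcal L_0\|_F^2\leq Ct^2$.

With probability tending to one, $\|H-I\|\leq\varrho$, and we work on this
event. Tilting the law of $\Phi$ given $y$ by $e^{\mathcal L_0}$ gives a Gaussian
law $\nu$. Its covariance is $I_n\otimes\Theta_0+O(\varrho)$ in operator norm.
The $\PP^\circ$-conditional law of $\Phi$ has density proportional to
$e^{\mathcal L-\mathcal L_0}$ relative to $\nu$. By the Gaussian logarithmic
Sobolev inequality, its Kullback--Leibler divergence from $\nu$ is at most
\[
C\,\E^\circ(\|\nabla\mathcal L-\nabla\mathcal L_0\|_F^2\mid W,y)=o_P(1).
\]
By Pinsker's inequality and Step 1, $\nu$ also approximates the conditional law
of $\Phi$ in the original model in total variation.

\emph{Step 3: The conditional mean.}
The mean $\bar\Phi$ of $\nu$ solves
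$\bar\Phi=yv^\top+(H\bar\Phi R-\bar\Phi)\Theta_0$. Thus $\Psi=\bar\Phi R$ solves
\[
\Psi=yv^\top+\mathcal M\Psi,\qquad
\mathcal M\Psi=(H-I)\Psi\Theta_0-t\Psi\Theta(I+\Theta_0).
\]
The linear map $\mathcal M$ has norm at most $C\varrho$ for the Frobenius norm, so
$\Psi=\sum_{k\geq0}\mathcal M^k(yv^\top)$. The rows of the $k$th term lie in the
span of $v,\Theta v,\ldots,\Theta^{2k}v$. They are orthogonal to $u$ when
$k\leq m$. Therefore
\begin{equation}\label{eq:mean}
\|\Psi u\|\leq C\varrho^{m+1}\|y\|=o_P(1).
\end{equation}

\emph{Step 4: The labels.}
Given $(\Phi,W,y)$, the labels are independent, with probabilities proportional
to $\exp(h_j^\top a_k-a_k^\top\Gamma a_k/2)$. We make three changes to obtain
$\QQ$. First, replace $h_j$ by its projection $\bar h_j$ onto the ball of radius
$\varrho$. By \eqref{eq:fields}, this has no effect with probability tending to
one. Second, replace $\Gamma$ by $t\Theta$. The Kullback--Leibler divergence
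between the two product laws is at most $Cp\|\Gamma-t\Theta\|^2=O_P(t)$. Third,
draw $\Phi$ from $\nu$, writing $\Phi-\bar\Phi$ as a linear function of
$\zeta\sim\cN(0,I_{nd})$ with bounded norm. Each change costs $o_P(1)$ in total
variation. Property (a) follows from $\|\bar h_j\|\leq\varrho$ and
$\|p^{-1/2}W\|\leq2$.

For (b), let $\Pi$ be the projection onto the row space of $W$. With probability
tending to one, $\max_j\|W_{\cdot j}\|^2\leq p^{1-3\delta/4}$. Then
$\Pi_{jj}\leq2\|W_{\cdot j}\|^2/p\leq p^{-\delta/2}$, and under $\nu$ each $h_j$
is Gaussian with covariance of norm at most $Cp^{-3\delta/4}=o(\varrho^2)$. By
\eqref{eq:fields} and Step 2, we may also assume that
$\nu(\max_j\|h_j\|\leq\varrho/4)\geq1/2$. This forces
$\max_j\|\E_\nu h_j\|\leq\varrho/2$ for large $p$. Gaussian tail bounds now give
\[
\sum_j\E_\nu\|h_j-\bar h_j\|^2\leq Cp\exp(-p^{\delta/12}/C)=o(1).
\]
By \eqref{eq:taylor},
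$\E_\QQ(a_{\ell_j}\mid\zeta)=\nabla_h\log\Xi(\bar h_j,t\Theta)=R\bar h_j+O(p^{-2})$.
Thus $\E_\QQ(\Lambda\bar g\mid\zeta)$ differs from
$p^{-1/2}W^\top\Phi R\bar g$ by a vector of expected norm $o(1)$. Take
\[
\mu=p^{-1/2}W^\top\Psi g,\qquad
G_{\bar g}=p^{-1/2}W^\top(\Phi-\bar\Phi)R\bar g.
\]
By \eqref{eq:mean}, the same $\mu$ serves for $g$ and $g'$. Finally,
$(\Phi-\bar\Phi)R\bar g$ has covariance
$(\bar g^\top\Theta_0\bar g)I_n+O(\varrho)$, and
$(1-\varrho)\Pi\preceq W^\top W/p\preceq(1+\varrho)\Pi$. This proves (b).
\end{proof}

\section{Inequalities for the conditional law}\label{sec:inequalities}

In this section and the next, fix a law $\QQ$ as in Lemma~\ref{lem:posterior}
and take expectations under it. Constants and $o(1)$ terms are uniform over
such laws. Write
\[
\bar V=\E V,\qquad\Vc=V-\bar V,\qquad Y=\Vc x,\qquad Y'=\Vc x',
\]
and let $\Vc_k$ be the $k$th column of $\Vc$.

We use two published results. Let $\varepsilon$ be a vector of independent
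random signs, let $\xi\sim\cN(0,I_p)$, and let $S\subset\R^p$ be bounded.
Theorem 1.1 of \citet{bednorz2014} gives sets $S_1,S_2$ with $S\subset S_1+S_2$ and
\begin{equation}\label{eq:bernoulli}
\sup_{z\in S_1}\|z\|_1+\E\sup_{z\in S_2}z^\top\xi
\leq C\,\E\sup_{z\in S}z^\top\varepsilon.
\end{equation}
The majorizing measure theorem \citep{talagrand1987} implies that
$\E\sup_{z\in S_2}z^\top A\leq C\sigma\,\E\sup_{z\in S_2}z^\top\xi$ whenever
$\E\exp(z^\top A)\leq\exp(\sigma^2\|z\|^2)$ for all $z$. Both constants are
universal.

\begin{lemma}\label{lem:inequalities}
There is $c_0>0$ such that the following hold for large $p$.
\begin{enumerate}
\item[(A)] $\|\bar V(x'-x)\|=o(1)$, and $\E\psi(\vartheta Y')\leq\E\psi(Y)+o(1)$
uniformly over convex $1$-Lipschitz functions $\psi$.
\item[(B)] For every unit vector $z$, $\QQ(z^\top Y\geq c_0)\geq c_0$ and
$\E|z^\top\Vc_k|\leq C$.
\item[(C)] For every sublinear $N:\R^p\to[0,\infty)$,
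$\E N(\pm\Vc_k)\leq C\,\E N(Y)$.
\item[(D)] If $\psi\geq0$ is convex and $1$-Lipschitz, then $\Var\psi(Y)\leq C$.
If also $\QQ\{\psi(Y)>0\}\leq\omega<1$, then
$\E\psi(Y)\leq C\omega/\sqrt{\log(1/\omega)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(A) By Lemma~\ref{lem:posterior}(b), both $\bar Vx$ and $\bar Vx'$ are within
$\varepsilon_p$ of $\mu$. Also, $\E(Y\mid\zeta)-G_g$ and
$\E(Y'\mid\zeta)-G_{g'}$ have expected norm at most $2\varepsilon_p$. Let
$\Lambda_0$ have independent rows distributed as $a$, and take $\Lambda_0$,
$\xi$, and $\zeta$ independent. By Lemma~\ref{lem:posterior}(a) and (F3),
conditionally on $\zeta$,
\begin{equation}\label{eq:sandwich}
Y'-\E(Y'\mid\zeta)\cx\vartheta\Lambda_0g',\qquad
\vartheta^{-1}\Lambda_0g\cx Y-\E(Y\mid\zeta).
\end{equation}
Apply $f$ coordinatewise to $\xi$. By Lemma~\ref{lem:design}(ii), the Hermite
expansion of $f(\xi_j)-\xi_j$ has no terms of degree at most $m$. Conditioning on
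$\Pi\xi$ keeps the terms orthogonal and multiplies the $L^2$ norm of the term of
degree $k$ by $\Pi_{jj}^{k/2}$. Hence
\begin{equation}\label{eq:mehler}
\E\|\E\{f(\xi)\mid\Pi\xi\}-\Pi\xi\|^2\leq C\sum_j\Pi_{jj}^{m+1}=o(1).
\end{equation}
We obtain
\begin{align*}
\E\psi(\vartheta Y')
&\leq\E\psi(\vartheta G_{g'}+\vartheta^2\Lambda_0g')+o(1)
&&\text{by \eqref{eq:sandwich}}\\
&\leq\E\psi(G_g+\kappa\Pi\xi+\vartheta^2\Lambda_0g')+o(1)
&&\text{by Lemmas \ref{lem:design}(iii), \ref{lem:posterior}(b)}\\
&\leq\E\psi(G_g+\kappa f(\xi)+\vartheta^2\Lambda_0g')+o(1)
&&\text{by \eqref{eq:mehler} and Jensen}\\
&\leq\E\psi(G_g+\vartheta^{-1}\Lambda_0g)+o(1)
&&\text{by Lemma \ref{lem:design}(iv)}\\
&\leq\E\psi(Y)+o(1)
&&\text{by \eqref{eq:sandwich}.}
\end{align*}

(B) Hoeffding's lemma given $\zeta$, followed by Gaussian concentration and
Lemma~\ref{lem:posterior}(a), gives
\begin{equation}\label{eq:subgaussian}
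\E\exp\{\tr(B^\top\Vc)\}\leq\exp(C\|B\|_F^2),\qquad B\in\R^{p\times K}.
\end{equation}
This bounds $\E|z^\top\Vc_k|$ and $\E(z^\top Y)^4$. Conditional independence
bounds $\Var(z^\top Y)$ away from zero. By H\"older's inequality,
$\E(z^\top Y)_+=\E|z^\top Y|/2$ is also bounded away from zero. The
Paley--Zygmund inequality gives the claim.

(C) Write $N(\cdot)=\sup_{z\in S}z^\top(\cdot)$ with $S$ compact, and decompose
$S$ as in \eqref{eq:bernoulli}. Use $\|\Vc_k\|_\infty\leq1$ on $S_1$, and use
\eqref{eq:subgaussian} with the majorizing measure theorem on $S_2$. This gives
$\E N(\pm\Vc_k)\leq C\,\E N(\varepsilon)$. By (F2), Jensen's inequality, and
\eqref{eq:sandwich},
\[
C^{-1}\E N(\varepsilon)\leq\E N(\vartheta^{-1}\Lambda_0g)
\leq\E N\{\E(Y\mid\zeta)+\vartheta^{-1}\Lambda_0g\}\leq\E N(Y).
\]

(D) We first prove a logarithmic Sobolev inequality, following the two-scale
method of \citet{bauerschmidt2019}. For the standard entropy tools, see
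\citet{boucheron2013}. Write $\Ent(A)=\E(A\log A)-\E A\log\E A$. For a nonzero
function $\varphi$ of the labels, put $M(\zeta)=\E(\varphi^2\mid\zeta)>0$. The
chain rule and the Gaussian logarithmic Sobolev inequality give
\[
\Ent(\varphi^2)=\E\Ent(\varphi^2\mid\zeta)+\Ent(M)
\leq\E\Ent(\varphi^2\mid\zeta)+\tfrac12\E(\|\nabla M\|^2/M).
\]
For almost every $\zeta$, the derivative of $M$ in any unit direction is
$\E(\varphi^2D\mid\zeta)$, where $D=\sum_j\partial\log\pi_{j\ell_j}(\zeta)$.
The variable $D$ is conditionally centered. Lemma~\ref{lem:posterior}(a) and
Hoeffding's lemma give $\E(e^{sD}\mid\zeta)\leq e^{Cs^2}$. The variational
formula for entropy then gives
$s\E(\varphi^2D\mid\zeta)\leq\Ent(\varphi^2\mid\zeta)+Cs^2M$ for all $s$.
Optimizing in $s$ yields $\|\nabla M\|^2\leq CM\Ent(\varphi^2\mid\zeta)$.

On $K$ points with probabilities at least $1/(2K)$, the entropy of a square is
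at most $C$ times the variance of the function \citep{diaconis1996}.
Tensorization therefore gives
\begin{equation}\label{eq:lsi}
\Ent(\varphi^2)\leq C\mathcal D(\varphi),\qquad
\mathcal D(\varphi)=\sum_j\E\{\varphi(\ell)-\varphi(\ell^{(j)})\}_+^2,
\end{equation}
where $\ell^{(j)}$ resamples the $j$th label given $\zeta$. Applying this to
$1+s\varphi$ and letting $s\downarrow0$ gives $\Var\varphi\leq C\mathcal D(\varphi)$.

Now take $\varphi=\psi(Y)$. Resampling label $j$ changes only $Y_j$, and by a
bounded amount. The resulting decrease in $\psi$ is at most $C$ times the
absolute value of the $j$th coordinate of a subgradient at $Y$. There is no
decrease when $\psi(Y)=0$. Hence $\mathcal D(\varphi)\leq C\QQ(\varphi>0)$,
which proves the variance bound. If $\QQ(\varphi>0)\leq\omega$, Jensen's
inequality gives $\Ent(\varphi^2)\geq\log(1/\omega)\,\E\varphi^2$. Combine this
with \eqref{eq:lsi} and $(\E\varphi)^2\leq\omega\E\varphi^2$.
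\end{proof}

\section{Comparison for an arbitrary convex function}\label{sec:comparison}

Part (A) does not suffice by itself. A loss need not be Lipschitz, its
expectation may be dominated by rare events, and its minimizer is random. The
next proposition deals with these points through sublevel sets. For $\eta>0$
and a convex function $\widetilde F:\R^p\to\R$, define
\[
\cH=[-\eta,\eta]^K,\qquad
F_0=\min_{h\in\cH}\widetilde F\{V(x+h)\},\qquad
F_1=\min_{h\in\cH}\widetilde F\{V(x'+h)\}.
\]

\begin{proposition}\label{prop:comparison}
There are $\omega,\eta_0>0$ such that, for all large $p$, all
$\eta\leq\eta_0$, and all convex $\widetilde F$, we have
$\QQ(F_1\leq F_0)\geq\omega/2$.
\end{proposition}

\begin{proof}
We choose $\omega\leq\min(1/4,c_0/2)$ first and $\eta_0$ afterwards. The
constants $C$ below do not depend on $\omega$, $\eta$, or $\widetilde F$. Choose
$s$ with $\QQ(F_0>s)\leq\omega\leq\QQ(F_0\geq s)$, and define
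\[
\cC=\big\{z\in\R^p:\widetilde F\{\bar V(x+h)+z\}\leq s\text{ for some }h\in\cH\big\}.
\]
This set is nonempty, closed, and convex, and
\begin{equation}\label{eq:inside}
F_0\leq s\quad\Longrightarrow\quad Y+\Vc h\in\cC\text{ for some }h\in\cH.
\end{equation}

We claim that $\cC$ contains the ball of radius $c_0/2$ about zero. Otherwise,
there is a unit vector $z_0$ with $z_0^\top z<c_0/2$ on $\cC$. When $F_0\leq s$,
\eqref{eq:inside} then gives $z_0^\top Y<c_0/2+\eta\sum_k|z_0^\top\Vc_k|$. By (B)
and Markov's inequality, $c_0\leq\omega+C\eta$. This is false for small $\eta_0$.

The gauge $N(z)=\inf\{\sigma>0:z\in\sigma\cC\}$ is therefore sublinear and
$(2/c_0)$-Lipschitz, and $\cC=\{N\leq1\}$. Put
$S=\sum_k\{N(\Vc_k)+N(-\Vc_k)\}$. By \eqref{eq:inside},
\begin{equation}\label{eq:gauge}
F_0\leq s\quad\Longrightarrow\quad N(Y)\leq1+\eta S.
\end{equation}
By (C), $\E S\leq C\,\E N(Y)$. Markov's inequality shows that
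$N(Y)\leq1+C\eta\,\E N(Y)$ with probability at least $1/2$. The variance bound in
(D) then gives $\E N(Y)\leq C+C\eta\,\E N(Y)$. For small $\eta_0$, it follows that
$\E N(Y)\leq C$ and $\E S\leq C$.

Fix $c_1>0$ with $\vartheta(1-2c_1)\geq1+2c_1$. Take $\eta_0$ so small that
$\QQ(\eta S>c_1)\leq\omega/4$. By \eqref{eq:gauge}, the convex function
$\psi=(N-1-c_1)_+$ satisfies $\QQ\{\psi(Y)>0\}\leq2\omega$. Parts (A) and (D) give
\[
c_1\QQ\{N(Y')>1-2c_1\}\leq\E\psi(\vartheta Y')
\leq\frac{C\omega}{\sqrt{\log\{1/(2\omega)\}}}+o(1).
\]
Choose $\omega$ so that the right side is at most $c_1\omega/4$ for large $p$.
By (A), $N\{\bar V(x'-x)\}\leq c_1$ for large $p$. Thus, with probability at least
$1-\omega/2$,
\[
z(h):=\bar V(x'-x)+Y'+\Vc h\in\cC\qquad\text{for every }h\in\cH.
\]
On this event, the correspondence
\[
h\longmapsto\big\{h'\in\cH:\widetilde F\{\bar V(x+h')+z(h)\}\leq s\big\}
\]
on $\cH$ has nonempty convex values and a closed graph. Kakutani's theorem
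gives a fixed point $h$. Since $\bar V(x+h)+z(h)=V(x'+h)$, we obtain $F_1\leq s$.
Therefore $\QQ(F_1\leq s\leq F_0)\geq\omega-\omega/2$.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

Let $\widetilde F:\R^p\to\R$ be any convex function determined by
$(\widetilde Z,y)$ and independent randomization. By Lemma~\ref{lem:posterior}
and Proposition~\ref{prop:comparison}, the probability that the labels are
regular and $F_1\leq F_0$ is at least $\omega/4$ for large $p$. Hence
\begin{equation}\label{eq:instance}
\PP(F_1\leq F_0\mid\ell)\geq\omega/4\qquad\text{for some regular labels }\ell.
\end{equation}
In each proof, we choose $\widetilde F$ and show that an accurate fit is
incompatible with $F_1\leq F_0$ for regular labels. We take $\eta\leq\eta_0$
small, then $c\leq\omega/4$ small, and then $p$ large.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\widetilde F(z)=F(p^{-1/2}Pz)$, and suppose that
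$\err(\widehat{\mathcal S}(F))\leq c$. By \eqref{eq:beta} and $w_k\geq p/(2K)$, a
minimizer has the form $p^{-1/2}V(x+h)$ with
$\|h\|_\infty\leq c\sqrt{2K}+o(1)\leq\eta$. Thus $F_0$ is the minimum of $F$ on
$\cB(\cG^*)$. For $h\in\cH$, the vector $p^{-1/2}PV(x'+h)$ lies in $\cB(\cG^*)$.
Its distance from $\beta^*$ is at least $\|g-g'\|-\eta-o(1)>c$, so it is not a
minimizer. Hence $F_1>F_0$, and \eqref{eq:instance} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:penalized}]
On our tree,
\begin{equation}\label{eq:twolevel}
\Omega_\alpha(b)=\min_{\gamma\in\R^K}
\Big\{\sum_{k=1}^Kw_k^\alpha|\gamma_k|+\|b-V\gamma\|_1\Big\}.
\end{equation}

(i) We may assume that $\alpha\leq1$. Put $D_p=p^{-1/2}(p/K)^\alpha$. By
\eqref{eq:beta} and \eqref{eq:twolevel},
$\Omega_\alpha(\beta^*)=D_p\{\|x\|_1+o(1)\}$. Take
\[
\widetilde F(z)=\min_{\|e\|_1\leq\eta D_p}F\{P(p^{-1/2}z+e)\},
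\]
which is convex and does not involve $\lambda$. Suppose that
$\widehat\beta\in\cB$ satisfies
$\Omega_\alpha(\widehat\beta-\beta^*)\leq c\,\Omega_\alpha(\beta^*)$. Applying
\eqref{eq:twolevel} to $\widehat\beta-\beta^*$ gives
$\widehat\beta=p^{-1/2}V(x+h)+e$ with $h\in\cH$ and $\|e\|_1\leq\eta D_p$. Thus
$F_0\leq F(\widehat\beta)$.

If $F_1\leq F_0$, there is $b'=P\{p^{-1/2}V(x'+h')+e'\}$ with $h'\in\cH$,
$\|e'\|_1\leq\eta D_p$, and $F(b')\leq F(\widehat\beta)$. The constant subtracted
by $P$ is at most $p^{-1/2}\{2\eta+o(1)\}$ in absolute value. By \eqref{eq:l1},
\[
\Omega_\alpha(b')\leq D_p\{\|x'\|_1+C\eta+o(1)\}
<(1-c)\Omega_\alpha(\beta^*)\leq\Omega_\alpha(\widehat\beta).
\]
So $\widehat\beta$ does not solve \eqref{eq:penalized} for any $\lambda>0$.

(ii) If $\alpha\geq1$, the whole objective is tree-blind. Let $\check\beta$ be its
minimizer of least norm, or zero if there is none. Apply Theorem~\ref{th:main}
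to the loss $\|b-\check\beta\|^2$. Projection onto $\cB(\cG^*)$ does not increase
the distance to $\beta^*$, so the claim follows.

If $\alpha<1$, take
$\widetilde F(z)=\inf_{b\in\cB}\{F(b)+\lambda\|b-p^{-1/2}z\|_1\}$. This function
is either finite and convex or identically $-\infty$. In the second case
\eqref{eq:penalized} has no solution, so the error is infinite, and we redefine
$\widetilde F=0$. Suppose that a minimizer $\widehat\beta$ is within $c$ of
$\beta^*$, and let $\widehat\gamma=p^{-1/2}\widehat x$ attain
\eqref{eq:twolevel} for it. Then $\widehat x$ minimizes
\begin{equation}\label{eq:profile}
z\longmapsto\widetilde F(Vz)+\lambda p^{-1/2}\sum_kw_k^\alpha|z_k|
\qquad\text{over }\R^K.
\end{equation}
For large $p$, $w_k^\alpha\leq w_k/3$. The optimality condition for
$\widehat\gamma_k$ in \eqref{eq:twolevel} then places at least $w_k/3$ of the
values $\widehat\beta_j$, $j\in L_k$, weakly on each side of $\widehat\gamma_k$.
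Hence $\widehat\gamma_k$ is within $c\sqrt{3/w_k}$ of the true coefficient of
$L_k$, and $\widehat x\in x+\cH$. By \eqref{eq:l1} and regularity, the penalty in
\eqref{eq:profile} is strictly smaller at every point of $x'+\cH$ than at every
point of $x+\cH$. Therefore $F_0\leq\widetilde F(V\widehat x)<F_1$.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $h_s=b_s-\beta^*$. Then $h_s=(P-Q/q_1)h_{s-1}-q_1^{-1}\xi_s$, where $\xi_s$
is the average over batch $s$ of
$\widetilde Z_i(\widetilde Z_i^\top b_{s-1}-y_i)$, centered given the earlier
batches. Gaussian fourth moments and $\|\beta^*\|^2\leq1/q_0$ bound its
conditional covariance by $Cn_0^{-1}(1+\|h_{s-1}\|^2)I_p$. Since
$\|P-Q/q_1\|\leq1-q_0/q_1$,
\[
1+\E\|h_s\|^2\leq(1+Cp/n_0)(1+\E\|h_{s-1}\|^2).
\]
Thus $\Cov(\xi_s)\preceq Cn_0^{-1}(1+Cp/n_0)^kI_p$ for $s\leq k$. The $\xi_s$ are
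uncorrelated, so $\Cov(h_k)$ is at most $Ck$ times this bound. Also,
$\|\E h_k\|\leq(1-q_0/q_1)^k\|\beta^*\|$. The oracle fit differs from $\beta^*$ by
the projection of $h_k$ onto a fixed subspace of dimension less than $K$.
Adding its squared bias and its variance proves the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If the lower limit is less than one, then $n\leq p^{1-\delta}$ along a
subsequence for some $\delta>0$, and Theorem~\ref{th:main} applies. Otherwise,
$p\leq n^{1+o(1)}$. The second term in Proposition~\ref{prop:upper} then tends to
zero for each fixed $k$. Both terms tend to zero if $k\to\infty$ slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:aware}]
We use the projection argument of \citet{datta2017} in the norm $\|\cdot\|_\cT$.
Write $\Omega=\Omega_{1/2}$ and $\rho_n=\sqrt{\log p/n}$. There are fewer than
$2p$ unit vectors $\one_{L_k}/\sqrt{w_k}$. Bernstein's inequality for products of
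Gaussian variables and a union bound give, with probability at least $1-1/p$,
\[
\|\widehat Q-Q\|_\cT\leq C\rho_n,\qquad
\max_kw_k^{-1/2}|\one_{L_k}^\top(\widehat q-Q\beta^*)|\leq C\rho_n.
\]
Since $Q$ is feasible in \eqref{eq:aware},
$\|\widetilde Q_\cT-Q\|_\cT\leq2C\rho_n$. The definition of $\Omega$ gives
$|b^\top Mb'|\leq\|M\|_\cT\Omega(b)\Omega(b')$. Representing $\beta^*$ on its
groups gives $\Omega(\beta^*)\leq\sqrt K\|\beta^*\|\leq\sqrt{K/q_0}$. For large
$C_1$, it follows that
$|h^\top(\widehat q-\widetilde Q_\cT\beta^*)|\leq\lambda\Omega(h)/2$ for all $h$.
For $h\in\cB$, the objective at $\beta^*+h$ minus the objective at $\beta^*$ is
therefore at least
\[
\tfrac12h^\top\widetilde Q_\cT h+\tfrac\lambda2\Omega(h)-2\lambda\Omega(\beta^*).
\]
So the objective is coercive. Every minimizer satisfies
$\Omega(h)\leq4\Omega(\beta^*)$ and
$h^\top\widetilde Q_\cT h\leq4\lambda\Omega(\beta^*)$. Consequently,
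\[
q_0\|h\|^2\leq h^\top Qh
\leq4\lambda\Omega(\beta^*)+32C\rho_n\Omega^2(\beta^*)\leq C'K\rho_n.\qedhere
\]
\end{proof}

\end{document}
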